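\documentclass[a4paper]{article}

\usepackage{fullpage}
\usepackage{setspace}
\usepackage[UKenglish]{babel}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage{bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\crefname{assumption}{Assumption}{Assumptions}
\crefname{observation}{Observation}{Observations}

\newcommand{\ab}{\bm{a}}
\newcommand{\eb}{\bm{e}}
\newcommand{\kb}{\bm{k}}
\newcommand{\pb}{\bm{p}}
\newcommand{\qb}{\bm{q}}
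\newcommand{\rb}{\bm{r}}
\newcommand{\ub}{\bm{u}}
\newcommand{\vb}{\bm{v}}
\newcommand{\wb}{\bm{w}}
\newcommand{\xb}{\bm{x}}
\newcommand{\yb}{\bm{y}}
\newcommand{\zb}{\bm{z}}
\newcommand{\sigb}{\bm{\sigma}}
\newcommand{\alb}{\bm{\alpha}}
\newcommand{\one}{\bm{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}

\begin{document}

\title{Solving the Arctic Product-Mix Auction\\ with Negative Bids and Ratio Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\onehalfspacing

\begin{abstract}
Negative bids let budget-constrained bidders in an Arctic product-mix auction express substitutes preferences that positive bids cannot. We give a strongly polynomial algorithm that finds an exact competitive equilibrium for any valid lists of positive and negative bids in which every good is wanted. The auctioneer's cost, accessed through a supply oracle, need not be separable. It can be any convex piecewise-linear cost with bounded supply under which supply depends only on how prices and price ratios compare with a given list of thresholds. These ``ratio costs'' are exactly the piecewise-linear costs for which the goods and money are gross substitutes. We also determine which piecewise-linear costs can be removed, even in the limit, using varieties and positive synthetic bids. Some simple ratio costs cannot.
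\end{abstract}

\section{Introduction}
\label{section:introduction}

In an Arctic product-mix auction \citep{Klemperer2018}, the holders of fixed sums of money bid to convert them into a choice of new assets. The design was made for Iceland's exit from capital controls, and has since been put forward for restructuring sovereign debt \citep{Willems2021}. A bid names a budget and a value $r_i$ for each good $i$. Its budget goes to a good with the largest ratio $r_i/p_i$ of value to price, unless keeping the money is better.

\citet{BKL2026} show how to solve this auction in strongly polynomial time when the auctioneer has a separate stepped marginal-cost curve for each good.%
\footnote{An algorithm is strongly polynomial if its number of arithmetic operations is polynomial in the number of input numbers, whatever their size, and all the numbers it computes have polynomial encoding length. \citet{GLV2026} give a polynomial, but not strongly polynomial, algorithm for the same costs.}
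They replace each step of a curve by a variety of the good and a synthetic ``buyback'' bid, and pass the resulting costless auction to the algorithm of \citet{GTV2026}.

Both sides of the auction may need to say more than this model allows. Consider a creditor with budget $2$ who values each of three bonds at $2$, but will put at most half her money into any one of them. When all prices are below $2$, she spends $1$ on each of the two cheapest bonds. No collection of ordinary Arctic bids has her demand.%
\footnote{See \cref{proposition:language}. More generally, \citet{SU2024} show that aggregating linear preferences does not yield all homothetic substitutes preferences once there are more than two goods.}
It is, however, the demand of the four bids
\begin{equation}
\label{eq:example}
(1;\,2,2,0),\qquad (1;\,2,0,2),\qquad (1;\,0,2,2),\qquad (-1;\,2,2,2),
\end{equation}
where the first entry is the budget and the last bid cancels part of the spending of the others. Such \emph{negative bids} are what allows the standard product-mix auction, without budgets, to express all strong-substitutes preferences \citep{Klemperer2010,BKL2024}, and \citet{BGKL2024} show how to solve that auction. The debtor, for its part, may face a limit on its total new debt as well as on each instrument. Its costs are then not separable.

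Our main contribution is a strongly polynomial algorithm for the Arctic auction with negative bids and a wide class of non-separable costs (\cref{theorem:main}). As in the standard auction, each bidder's list must be \emph{valid}, meaning that its negative bids never make demand respond to prices in the wrong direction. We also assume that every good is wanted at some prices. The auctioneer may have any \emph{ratio cost}: a convex piecewise-linear cost, with bounded supply, under which the profit-maximising bundle depends only on how prices and price ratios compare with finitely many thresholds. The algorithm is given these thresholds and an oracle for the auctioneer's supply. It returns the least equilibrium price vector and an equilibrium allocation, both exactly. To our knowledge, no strongly polynomial algorithm was known for negative Arctic bids even without costs.%
\footnote{Validity is a promise on the input; \citet{BGKL2024} show that checking it is coNP-complete in the standard auction. Our polynomial has high degree, and we have not tried to reduce it.}

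The two classes are as large as substitutability allows. Valid lists express every demand that divides a budget according to price-ratio thresholds, treats the goods and money as gross substitutes, and buys nothing at high prices (\cref{proposition:language}).%
\footnote{This is essentially the representation theorem of \citet{BKL2024}, read in logarithmic prices; see also \citet{LinTran2017}. We include a short proof to keep the paper self-contained.}
Ratio costs are exactly the piecewise-linear costs for which the goods and money are gross substitutes (\cref{proposition:costs}). They include separable stepped costs, and polymatroid constraints on the quantities issued. Outside this class equilibrium prices can be irrational, even for a total cap combined with unequal marginal costs (\cref{example:irrational}).

Earlier strongly polynomial algorithms for Fisher markets and Arctic auctions move money through a network with a node for each bid \citep{Orlin2010,Vegh2016,GTV2026}, and a negative bid has no counterpart in such a network. \citet{JainVazirani2010} allow a polymatroid of feasible allocations, but each of their bidders wants a single good. General methods for gross substitutes, such as that of \citet{BGH2019}, have running times that depend on the size of the numbers.%
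\footnote{Linear programming has recently been shown to be strongly polynomial; see \emph{Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations} (arXiv:2612.15390) and the references there. We do not use this. Our objective is not linear, and neither negative bids nor a supply oracle come with a compact linear description.}

Our algorithm works with prices alone, and repeats three steps. The ``grid step'' locates the equilibrium to within $n$ steps of a geometric grid of prices, by minimising a submodular function. The natural function involves logarithms of the bids' values, so we first replace these by small rational numbers in a way that keeps the bids valid. The ``zoom step'' finds a grid whose mesh matches the unknown distance from the current prices to the equilibrium, however large or small that distance is. The ``anchor step'' treats every threshold that still seems close to the equilibrium as if it were met exactly, and solves a small linear system for new prices. Each round rules out a threshold, and the last round gives the exact equilibrium.%
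\footnote{The grid step uses the proximity argument for $\mathrm{L}^\natural$-convex functions \citep{IwataShigeno2002,Murota2003}. Replacing data by small numbers that satisfy the same sign conditions is an idea of \citet{FrankTardos1987}. The zoom step is a parametric search in the manner of \citet{Megiddo1979}. Settling one constraint per round goes back to \citet{Tardos1985}, and \citet{Orlin2010} and \citet{Vegh2016} also compute trial prices from a forest.}

Finally, we show that cost removal could not have given this result, even for positive bids. Suppose we allow any varieties and any positive synthetic bids, and ask only that a piecewise-linear cost be reproduced in the limit. Then buyback bids already achieve everything that is possible (\cref{theorem:removal}). In particular, an auctioneer who offers at most one unit of each of three goods, and at most two units in total, cannot be replaced in this way.

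\Cref{section:model} defines the auction and establishes the properties of its equilibrium prices. \Cref{section:algorithm} gives the algorithm. \Cref{section:substitutes} characterises the bids and costs that it accepts, and \cref{section:removal} studies the limits of cost removal.

\section{The Arctic Auction with Negative Bids}
\label{section:model}

The goods are $[n]\coloneqq\{1,\ldots,n\}$. Money has index $0$, and $[n]_0\coloneqq[n]\cup\{0\}$. Prices are vectors $\pb\in\R^n_{>0}$, and $\qb=\log\pb$ denotes their logarithms. We always set $p_0=1$, and the entry $0$ of any vector of logarithmic prices is zero. We write $\eb^i$ for the $i$-th unit vector, $\eb^0\coloneqq\bm0$, $\eb^S\coloneqq\sum_{i\in S}\eb^i$ and $\one\coloneqq\eb^{[n]}$. The norm $\|\cdot\|$ is the maximum norm, and $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

A \emph{threshold} is a triple $h=(i,j,c)$ with distinct $i,j\in[n]_0$ and $c>0$. Its \emph{wall} is the set of prices with $p_i=cp_j$, and
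\[
d_h(\qb)\coloneqq|q_i-q_j-\log c|
\]
measures the distance to it. The walls of finitely many thresholds cut price space into open \emph{cells}, which are convex both in $\pb$ and in $\qb$.

\subsection{The Bids}

An \emph{Arctic bid} $(\beta;\rb)$ has a budget $\beta\in\R$, which may be negative, and values $\rb\in\R^n_{\geq0}$. We set $r_0=1$. An index $i\in[n]_0$ is \emph{best} for the bid at $\pb$ if it maximises $r_i/p_i$ over $[n]_0$. The bid's thresholds are $(i,j,r_i/r_j)$ for all $i<j$ with $r_i,r_j>0$.

Each bidder submits a finite list of bids. On a cell of the list's thresholds, every bid has a single best index. The bidder's \emph{spending} $\sigma_i$ on $i$ is then the sum of the budgets of the bids for which $i$ is best. She receives $\sigma_i/p_i$ units of each good $i$ and keeps $\sigma_0$ in money. At prices on a wall, she accepts any convex combination of her spending vectors on the adjacent cells. For a single positive bid, this is the usual Arctic demand.

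Following \citet{BGKL2024}, a list is \emph{valid} if, for all prices and all distinct $i,j\in[n]_0$, the bids for which both $i$ and $j$ are best have non-negative total budget. A list of positive bids is valid, as is \eqref{eq:example}, and so is a union of valid lists. We denote the bids of all the bidders together by $(\beta^b;\rb^b)$, $b\in[m]$.

\begin{assumption}
\label{assumption:bids}
Every bidder's list is valid. Every good $i$ is wanted, in the sense that the bids with $r^b_i>0$ have strictly positive total budget.
\end{assumption}

\subsection{The Costs}

Throughout, the auctioneer's cost $C$ is convex and piecewise linear on a polytope of feasible bundles in $\R^n_{\geq0}$, is infinite elsewhere, and satisfies $C\geq C(\bm0)=0$. The profit function is
\[
\psi(\pb)\coloneqq\max_{\yb}\{\pb\cdot\yb-C(\yb)\}.
\]
We call $C$ a \emph{ratio cost} if there is a finite set of thresholds such that, on each of its cells, the profit-maximising bundle is unique and constant. A ratio cost is given by a list of such thresholds and a \emph{supply oracle}. The oracle takes a rational price vector in a cell and returns the profit-maximising bundle $\yb$ and its cost $C(\yb)$, which we assume to be rational.

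\begin{example}
\label{example:costs}
Separable stepped costs are ratio costs, with a threshold $(i,0,c)$ for each positive marginal cost $c$ of good $i$.

For a non-separable example, let good $i$ have face value $a_i>0$ per unit. Suppose that the vector of face values issued must lie in a polymatroid, and that the cost is a convex piecewise-linear function of the total face value. The auctioneer then serves the goods greedily in decreasing order of $p_i/a_i$, and stops when this falls below the marginal cost. So the thresholds are $(i,j,a_i/a_j)$, and $(i,0,a_ic)$ for each positive marginal cost $c$.

Several sellers with ratio costs together form an auctioneer with a ratio cost, because their supplies add.
\end{example}

\subsection{Properties of equilibrium prices}

A \emph{competitive equilibrium} consists of prices and an accepted spending vector for each bidder, such that the aggregate bundle bought maximises the auctioneer's profit. Define
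\[
g(\qb)\coloneqq\psi(e^{q_1},\ldots,e^{q_n}),\qquad
\Lambda(\qb)\coloneqq\sum_{b\in[m]}\beta^b\max_{i\in[n]_0}(\log r^b_i-q_i),\qquad
\Phi\coloneqq g+\Lambda,
\]
where $\log0=-\infty$. For positive bids and fixed supply, $\Phi$ is the familiar dual objective of a quasi-linear Fisher market \citep{Cole2017}.

Call a function on $\R^n$ \emph{ratio-convex} if it is convex and, on each cell of some finite set of thresholds, has the form
\begin{equation}
\label{eq:piece}
\sum_{i\in[n]}\left(y_ie^{q_i}-\sigma_iq_i\right)+\text{constant},\qquad \yb\geq\bm0 .
\end{equation}
If $C$ is a ratio cost, then $g$ is ratio-convex: it is a maximum of convex functions, and has this form with $\yb$ the supply. The function $\Lambda$ is continuous, and has this form with $\sigb$ the total spending. When $q_i-q_j$ increases through a single wall, the bids that are tied there move from $i$ to $j$. The gradient of $\Lambda$ therefore jumps by $\kappa(\eb^i-\eb^j)$, where $\kappa$ is their total budget. Validity gives $\kappa\geq0$, so $\Lambda$ is convex along almost every line, and hence convex. Thus $\Lambda$ and $\Phi$ are ratio-convex, as is the part of $\Lambda$ contributed by any one bidder.

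The next lemma says that ratio-convex functions are $\mathrm{L}^\natural$-convex in the sense of \citet{Murota2003}.

\begin{lemma}
\label{lemma:submodular}
Let $f$ be ratio-convex.
\begin{enumerate}[label=(\roman*)]
\item \label{item:jump} When $q_i-q_j$ increases through a point that lies only on the wall of $(i,j,c)$, the gradient of $f$ jumps by $\kappa(\eb^i-\eb^j)$ for some $\kappa\geq0$.
\item \label{item:translation} For all $\ub,\vb\in\R^n$ and $t\geq0$,
\[
f(\ub)+f(\vb)\geq f\big((\ub-t\one)\vee\vb\big)+f\big(\ub\wedge(\vb+t\one)\big).
\]
In particular, $f$ is submodular.
\end{enumerate}
\end{lemma}
\begin{proof}
The jump is normal to the wall because $f$ is continuous, and convexity determines its sign. This proves \ref{item:jump}.

For \ref{item:translation}, let $\widehat f(q_0,\qb)\coloneqq f(\qb-q_0\one)$ on $\R^{n+1}$, and fix distinct $i,j\in[n]_0$. Inside a cell, \eqref{eq:piece} gives $\partial_i\partial_j\widehat f\leq0$. Almost every line in direction $i$ crosses the walls one at a time, and crosses only walls involving $i$. By \ref{item:jump}, $\partial_j\widehat f$ cannot jump upwards at such a crossing. So $\partial_j\widehat f$ is non-increasing in $q_i$, and by integration and continuity $\widehat f$ is submodular. Applying this to the points $(0,\ub)$ and $(t,\vb+t\one)$ gives the inequality.
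\end{proof}

From here until the end of \cref{section:algorithm}, $C$ is a ratio cost and \cref{assumption:bids} holds.

\begin{lemma}
\label{lemma:minimisers}
The equilibrium price vectors are those whose logarithms minimise $\Phi$. There is a least such vector $\pb^*$.
\end{lemma}
\begin{proof}
The subgradients of $g$ are the vectors $(p_iy_i)_{i\in[n]}$ with $\yb$ profit-maximising. The subgradients of a bidder's part of $\Lambda$ are the negatives of her accepted spending vectors on the goods. So $\pb$ is an equilibrium price vector if and only if $\bm0\in\partial\Phi(\qb)$.

The function $\Lambda$ does not depend on $q_i$ once $q_i\geq\max_b\log r^b_i$. Being convex, it is therefore non-increasing in each coordinate. Raising all prices but $p_i$ shows that $\Lambda(\qb)\geq\sum_b\beta^b\max\{0,\log r^b_i-q_i\}$, which tends to infinity as $q_i\to-\infty$ by \cref{assumption:bids}. Since $g$ is non-negative and non-decreasing, $\Phi$ attains its minimum and its minimisers are bounded below. They form a closed set, which is closed under $\wedge$ by submodularity, so there is a least one.
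\end{proof}

We write $\qb^*=\log\pb^*$. For non-empty $S\subseteq[n]$, say that $\vb$ \emph{lies above $\ub$ on $S$} if
\[
\min_{i\in S}(v_i-u_i)>\max_{j\in[n]_0\setminus S}(v_j-u_j).
\]
We denote one-sided directional derivatives by $\Phi'(\ub;\cdot)$.

\begin{lemma}
\label{lemma:gap}
If $\qb^*$ lies above $\ub$ on $S$, then $\Phi'(\ub;\eb^S)<0$. If $\vb$ lies above $\qb^*$ on $S$, then $\Phi'(\vb;\eb^S)\geq0$.
\end{lemma}
\begin{proof}
Let any $\vb$ lie above any $\ub$ on $S$. Put $t\coloneqq\max_{j\in[n]_0\setminus S}(v_j-u_j)\geq0$ and $\wb\coloneqq(\vb-t\one)\vee\ub$. Then $w_i=v_i-t>u_i$ for $i\in S$, and $w_j=u_j$ otherwise. For small $\eta>0$, two applications of \cref{lemma:submodular}\ref{item:translation}, with shifts $\eta$ and $t$, give
\begin{align*}
\Phi(\wb)+\Phi(\ub)&\geq\Phi(\wb-\eta\eb^S)+\Phi(\ub+\eta\eb^S),\\
\Phi(\vb)+\Phi(\wb-\eta\eb^S)&\geq\Phi(\wb)+\Phi(\vb-\eta\eb^S).
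\end{align*}
Adding them yields
\[
\Phi(\ub+\eta\eb^S)-\Phi(\ub)\leq\Phi(\vb)-\Phi(\vb-\eta\eb^S).
\]
If $\vb=\qb^*$, the right side is negative, because $\qb^*$ is the least minimiser. If $\ub=\qb^*$, the left side is non-negative. Both claims now follow by convexity.
\end{proof}

\section{Solving the Auction}
\label{section:algorithm}

All budgets, values and thresholds are now rational. Let $T$ be the number of the auctioneer's thresholds, and let $\Hc$ consist of these and the thresholds of all the bids. Walls and cells refer to $\Hc$. We fix the integers
\[
K\coloneqq|\Hc|\leq T+m(n+1)^2,\qquad M\coloneqq5(K+n),\qquad W\coloneqq4n(M+1).
\]
In this section, ``strongly polynomial'' means that the number of arithmetic operations, comparisons and oracle calls is polynomial in $n$, $m$ and $T$, and that all numbers have encoding length polynomial in that of the input and of the longest oracle answer.

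We will need the auctioneer's profit at irrational prices, although the oracle accepts only rational ones.

\begin{observation}
\label{observation:cell}
Given the sign of $p_i-cp_j$ for every $(i,j,c)\in\Hc$, we can find in strongly polynomial time a cell whose closure contains $\pb$, together with the supply $\yb$, the cost $C(\yb)$ and the total spending $\sigb$ on that cell. In particular, $\psi(\pb)=\pb\cdot\yb-C(\yb)$.
\end{observation}
\begin{proof}
Break ties by lowering each $q_i$ by $i$ times an infinitesimal amount. The resulting cell is described by strict homogeneous inequalities in $(p_0,\ldots,p_n)$, each with at most two variables. By scaling, we may require each to hold with slack at least $1$. Such a system can be solved in strongly polynomial time \citep{Megiddo1983}. Divide the solution by $p_0$, call the oracle, and evaluate the bids.
\end{proof}

\subsection{The grid step}

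Fix a rational price vector $\pb$ and a real number $\rho>1$. Write
\[
\delta\coloneqq\log\rho,\qquad\Delta\coloneqq\|\qb^*-\qb\|.
\]
The grid step searches the points $\qb+\delta\kb$ with $\kb\in\{-W,\ldots,W\}^n$, where $k_0=0$. For $r^b_i>0$, put $\theta^b_i\coloneqq(\log r^b_i-q_i)/\delta$. Then
\[
\Lambda(\qb+\delta\kb)=\delta\sum_{b\in[m]}\beta^b\max_{i:\,r^b_i>0}(\theta^b_i-k_i).
\]
We cannot compute with the numbers $\theta^b_i$. Nor can we round them separately, since a negative bid is valid only by virtue of exact ties with other bids. Instead, we choose rational numbers $\widetilde\theta^b_i$ such that each of the expressions
\begin{align}
&\theta^b_i-\theta^b_j-t &&(t\in\mathbb Z,\ |t|\leq2W),\label{eq:type-grid}\\
&(\theta^b_i-\theta^b_j)-(\theta^{b'}_i-\theta^{b'}_j)\label{eq:type-order}
\end{align}
that is defined keeps its sign (positive, zero or negative) when $\theta$ is replaced by $\widetilde\theta$.

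The sign of \eqref{eq:type-grid} is that of $r^b_ip_j-\rho^tr^b_jp_i$, and the sign of \eqref{eq:type-order} is that of $r^b_ir^{b'}_j-r^b_jr^{b'}_i$. Once these signs are known, the conditions on $\widetilde\theta$ are linear equations and strict inequalities with integer coefficients of absolute value at most $2W$. They have the real solution $\theta$. Any polynomial-time linear programming algorithm therefore finds a rational solution in time polynomial in $n$, $m$ and $W$ alone. Define
\[
\widetilde\Lambda(\zb)\coloneqq\sum_{b\in[m]}\beta^b\max_{i:\,r^b_i>0}(\widetilde\theta^b_i-z_i),\qquad\zb\in\R^n.
\]

\begin{lemma}
\label{lemma:surrogate}
The function $\widetilde\Lambda$ is ratio-convex. For every $\kb\in\{-W,\ldots,W\}^n$ and $S\subseteq[n]$,
\[
\widetilde\Lambda'(\kb;\eb^S)=\Lambda'(\qb+\delta\kb;\eb^S).
\]
\end{lemma}
\begin{proof}
For the first claim, it suffices to show that the modified bids are valid. Fix $\zb$ and distinct $i,j\in[n]_0$. Both $i$ and $j$ are best for the modified bid $b$ at $\zb$ if and only if $r^b_i,r^b_j>0$ and
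\[
\widetilde\theta^b_l-\widetilde\theta^b_i\leq z_l-z_i\quad\text{whenever }r^b_l>0,\qquad\text{with equality for }l=j.
\]
For each $l\neq i$, the numbers $\theta^b_l-\theta^b_i$ are ordered, as $b$ varies, in the same way as the numbers $\widetilde\theta^b_l-\widetilde\theta^b_i$, by \eqref{eq:type-order}. So we can choose $z'_l-z'_i$ to occupy the same position among the former as $z_l-z_i$ does among the latter. These $n$ choices, with $z'_0=0$, determine a point $\zb'$. The original bids for which $i$ and $j$ are best at $\qb+\delta\zb'$ are then exactly those whose modifications have $i$ and $j$ best at $\zb$. Their total budget is non-negative, as required.

For the second claim, \eqref{eq:type-grid} with $t=k_i-k_j$ shows that each modified bid has the same best indices at $\kb$ as the original has at $\qb+\delta\kb$. Both derivatives equal minus the total budget of the bids whose best indices all lie in $S$.
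\end{proof}

The \emph{grid step} returns the least minimiser $\kb$ over $\{-W,\ldots,W\}^n$ of
\[
F(\kb)\coloneqq g(\qb+\delta\kb)+(\rho-1)\widetilde\Lambda(\kb).
\]
This function is submodular by \cref{lemma:submodular,lemma:surrogate}, so a least minimiser exists. The factor $\rho-1$ replaces $\delta$, which removes the last logarithm. The next lemma shows that this does no harm, even when $\rho$ is large.

\begin{lemma}
\label{lemma:proximity}
Let $\kb$ be the result of the grid step and $\xb\coloneqq\qb+\delta\kb$. If $\|\kb\|<W$ or $\Delta\leq W\delta$, then $\|\qb^*-\xb\|\leq n\delta$.
\end{lemma}
\begin{proof}
Suppose that $q^*_i-x_i>n\delta$ for some $i$. The $n+1$ numbers $q^*_l-x_l$, $l\in[n]_0$, include zero, so two consecutive non-negative ones differ by more than $\delta$. Let $S$ consist of the indices above this gap, and put $\ub\coloneqq\xb+\delta\eb^S$. Then $\qb^*$ lies above $\ub$ on $S$. In particular $u_l<q^*_l$ for $l\in S$, so under either hypothesis $\kb+\eb^S$ belongs to the grid. Since $g$ is convex and non-decreasing, and $\delta\leq\rho-1$,
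\[
g(\ub)-g(\xb)\leq\delta g'(\ub;\eb^S)\leq(\rho-1)g'(\ub;\eb^S).
\]
By convexity and \cref{lemma:surrogate}, $\widetilde\Lambda(\kb+\eb^S)-\widetilde\Lambda(\kb)\leq\Lambda'(\ub;\eb^S)$. \Cref{lemma:gap} now gives
\[
F(\kb+\eb^S)-F(\kb)\leq(\rho-1)\Phi'(\ub;\eb^S)<0,
\]
a contradiction.

Suppose instead that $x_i-q^*_i>n\delta$ for some $i$. In the same way we find $S$ such that $\vb\coloneqq\xb-\delta\eb^S$ lies above $\qb^*$ on $S$, and $\kb-\eb^S$ belongs to the grid. Moving from $\vb$ to $\xb$ raises each price in $S$ by $\rho-1$ times its value. The convexity of $\psi$ in ordinary prices therefore gives
\[
g(\xb)-g(\vb)\geq(\rho-1)g'(\vb;\eb^S).
\]
Also $\widetilde\Lambda(\kb)-\widetilde\Lambda(\kb-\eb^S)\geq\Lambda'(\vb;\eb^S)$. By \cref{lemma:gap},
\[
F(\kb)-F(\kb-\eb^S)\geq(\rho-1)\Phi'(\vb;\eb^S)\geq0,
\]
which contradicts the choice of $\kb$ as the least minimiser.
\end{proof}

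We next record how the grid step depends on $\rho$. A \emph{test} asks for the sign at $\rho$ of a polynomial with rational coefficients and degree at most $2W$.

\begin{lemma}
\label{lemma:tests}
The grid step can be carried out by a strongly polynomial algorithm that has access to $\rho$ only through tests, each counted as one operation.
\end{lemma}
\begin{proof}
The signs of \eqref{eq:type-grid} are found by tests, and so is the position of a grid point relative to each wall. By \cref{observation:cell}, we can then write
\[
F(\kb)=\sum_{i\in[n]}y_ip_i\rho^{k_i}-C(\yb)+(\rho-1)\widetilde\Lambda(\kb)
\]
with known rational coefficients. So $\rho^WF(\kb)$ is a known polynomial in $\rho$ of degree at most $2W$.

A submodular set function can be minimised with polynomially many evaluations, additions, subtractions and comparisons, and no multiplications or divisions \citep{Iwata2002}. The standard reduction for lattice families \citep[Section 49.3]{Schrijver2003} extends this to a product of $n$ chains of length $2W$. Repeating the minimisation with upper bounds on single coordinates gives the least minimiser. We run this algorithm on the polynomials $\rho^WF(\kb)$. Additions and subtractions do not raise the degree, polynomially many of them keep the coefficients of polynomial length, and each comparison is a test.
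\end{proof}

\subsection{The zoom step}

A grid is useful only if its mesh is comparable with $\Delta/W$, and $\Delta$ is unknown. Repeatedly halving the mesh would take a number of steps that depends on the size of the data. We therefore run the grid step at the unknown ideal mesh, and work out the answer to each test when it is asked.

We use the following standard facts \citep[Section 10.4]{BPR2006}. A real root of a rational polynomial can be represented by the polynomial and the signs of its derivatives at the root. With this representation one can list the real roots of a polynomial, compare roots of two polynomials, and find the sign of another polynomial at a root. The number of arithmetic operations is polynomial in the degrees, and the numbers computed have polynomial length. By examining derivatives, one also obtains the sign of a polynomial immediately to the right of a root. So, by \cref{lemma:tests}, the grid step is strongly polynomial when $\rho$ is a root of a test polynomial.

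\begin{lemma}
\label{lemma:zoom}
Given a rational price vector $\pb$, a strongly polynomial algorithm decides whether $\pb=\pb^*$. If not, it returns $\kb\in\{-W,\ldots,W\}^n$ and a root $\rho>1$ of a non-zero rational polynomial of degree at most $2W$, such that
\begin{equation}
\label{eq:zoom}
\|\qb^*-(\qb+\kb\log\rho)\|\leq n\log\rho\leq\Delta/M.
\end{equation}
\end{lemma}
\begin{proof}
Let $\kb$ be the result of the grid step at $\rho$. Call $\rho$ \emph{too fine} if $\|\kb\|=W$, \emph{too coarse} if $\|\kb\|<W/4$, and \emph{suitable} otherwise. Put $\rho^*\coloneqq e^{2\Delta/W}$. \Cref{lemma:proximity} and $n<W/4$ give the following.
\begin{enumerate}[label=(\alph*)]
\item If $\rho\geq\rho^*$, then $\Delta\leq W\delta/2$, so $\|\kb\|\leq W/2+n<W$. Hence a value that is too fine is less than $\rho^*$.
\item If $\rho$ is too coarse, then $\Delta<(W/4+n)\delta<W\delta/2$, so $\rho>\rho^*$.
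\item If $\rho$ is suitable, then $\Delta\geq(W/4-n)\delta=Mn\delta$, so \eqref{eq:zoom} holds.
\end{enumerate}

First run the grid step with every test answered by the sign immediately to the right of $1$. This reproduces the run for all $\rho$ sufficiently close to $1$. If $\Delta=0$, no value is too fine, by (a). If $\Delta>0$, all values close to $1$ are too fine, since $\|\kb\|<W$ implies $\Delta\leq(W+n)\delta$. So this run decides whether $\pb=\pb^*$.

Suppose that $\Delta>0$. Then $\rho^*>1$, and $\rho^*$ is suitable by (a) and (b). We simulate the grid step at $\rho^*$, keeping an open interval $(\rho_-,\rho_+)$ that contains $\rho^*$, initially $(1,\infty)$. When the simulation tests a non-zero polynomial, we run the grid step at each of its roots in the interval. If one is suitable, we return it with its $\kb$, as (c) allows. Otherwise (a) and (b) tell us on which side of each root $\rho^*$ lies, and we shrink the interval until it contains no root. The polynomial then has constant sign on the interval, namely its sign immediately to the right of $\rho_-$, and the simulation continues.

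If the simulation ends, every test has the same answer throughout the final interval. So the grid step gives the same $\kb$ for all $\rho$ in this interval, and all these values are suitable, because $\rho^*$ is. By continuity, \eqref{eq:zoom} holds with this $\kb$ at $\rho=\rho_-$. As $\Delta>0$, this forces $\rho_->1$, so $\rho_-$ is one of the roots examined. We return it.

The simulation makes polynomially many tests, and each leads to at most $2W$ runs of the grid step. The coefficients of the tested polynomials are computed from $\pb$, the input and the answers to earlier tests, so they have polynomial length by \cref{lemma:tests}.
\end{proof}

\subsection{The anchor step}

The zoom step improves a price vector by the factor $M$, but its result is irrational and never needs to be exact. The anchor step converts the combinatorial information gained into a new rational price vector.

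Let $L\subseteq\Hc$ be a set of \emph{live} thresholds, and let $Z$ be a cell. We call $(L,Z)$ \emph{consistent} if $\pb^*$ lies strictly on the same side as $Z$ of the wall of every threshold outside $L$. Put
\[
\mu(L)\coloneqq\max_{h\in L}d_h(\qb^*),\qquad\mu(\emptyset)\coloneqq0 .
\]
Regard each $(i,j,c)\in L$ as an edge between $i$ and $j$ in a graph on $[n]_0$, and choose a spanning tree of each component. Let $\yb$ and $\sigb$ be the supply and total spending on $Z$. The \emph{anchor} is the solution $\pb$, with $p_0=1$, of
\begin{equation}
\label{eq:anchor}
\begin{aligned}
p_i&=cp_j&&\text{for every tree edge }(i,j,c),\\
\sum_{i\in A}p_iy_i&=\sum_{i\in A}\sigma_i&&\text{for every component $A$ with }0\notin A.
\end{aligned}
\end{equation}

\begin{lemma}
\label{lemma:anchor}
If $(L,Z)$ is consistent, then \eqref{eq:anchor} has a unique solution. It is strictly positive and satisfies $\|\qb^*-\qb\|\leq(K+n)\mu(L)$.
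\end{lemma}
\begin{proof}
Write $\mu=\mu(L)$. Let $Z^*$ be a cell whose closure contains $\pb^*$, with supply $\yb^*$ and total spending $\sigb^*$. Fix a component $A$ with $0\notin A$.

Every wall through $\pb^*$ is live, so it has both or neither of its indices in $A$. Hence $\qb^*+t\eb^A$ stays in the closure of $Z^*$ for small $|t|$. There, $\Phi$ equals $e^t\sum_{i\in A}p^*_iy^*_i-t\sum_{i\in A}\sigma^*_i$ plus a constant. This is minimised at $t=0$, and it is not constant in $t$, because $\qb^*$ is the least minimiser. Therefore
\begin{equation}
\label{eq:balance}
\sum_{i\in A}p^*_iy^*_i=\sum_{i\in A}\sigma^*_i>0 .
\end{equation}

Now move from $Z^*$ to $Z$ along a segment that crosses the walls one at a time. It crosses at most $K$ walls, and by consistency all are live. Apply \cref{lemma:submodular}\ref{item:jump} to $g$ and to $\Lambda$. A wall with neither index in $A$ changes neither the supply of, nor the spending on, any good in $A$. A wall $(i,j,c)$ with both indices in $A$ leaves the total spending on $A$ unchanged, and changes the supply by a multiple of $\eb^i-c\eb^j$. So some supply of one good is replaced by supply of the other. Valued at $\pb^*$, the ratio of what is added to what is removed is $(p^*_i/cp^*_j)^{\pm1}\in[e^{-\mu},e^{\mu}]$. All supplies are non-negative, so the value at $\pb^*$ of the total supply of $A$ also changes by a factor in $[e^{-\mu},e^\mu]$. With \eqref{eq:balance}, we obtain $\sum_{i\in A}\sigma_i>0$ and
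\begin{equation}
\label{eq:drift}
e^{-K\mu}\sum_{i\in A}\sigma_i\leq\sum_{i\in A}p^*_iy_i\leq e^{K\mu}\sum_{i\in A}\sigma_i .
\end{equation}
In particular, $\yb$ does not vanish on $A$. The tree equations fix the prices in $A$ up to a common factor, and the last equation of \eqref{eq:anchor} fixes this factor at a positive value.

Along a tree edge, $q_i-q^*_i$ changes by at most $\mu$. So these differences vary by at most $n\mu$ within a component, which proves the bound for the component containing $0$. For any other component $A$, \eqref{eq:anchor} and \eqref{eq:drift} show that a weighted average of the ratios $p_i/p^*_i$, $i\in A$, lies in $[e^{-K\mu},e^{K\mu}]$. Hence $|q_i-q_i^*|\leq(K+n)\mu$ for all $i\in A$.
\end{proof}

\subsection{Recovering the equilibrium}

\Cref{algorithm:main} combines the steps. Its last line uses the following lemma.

\begin{algorithm}
\begin{algorithmic}[1]
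\Require Lists of bids satisfying \cref{assumption:bids}, and the thresholds and supply oracle of a ratio cost.
\Ensure The least equilibrium price vector and an equilibrium allocation.
\State Let $L\gets\Hc$ and let $Z$ be any cell.
\State Let $\pb$ be the anchor of $(L,Z)$.
\While{$\pb\neq\pb^*$} \Comment{Decided by \cref{lemma:zoom}}
    \State Obtain $\kb$ and $\rho$ from the zoom step at $\pb$. Write $\xb=\qb+\kb\log\rho$ and $\varepsilon=n\log\rho$.
    \State Let $L\gets\{h\in\Hc\mid d_h(\xb)\leq2\varepsilon\}$ and let $Z$ be a cell whose closure contains $\xb$.
    \State Let $\pb$ be the anchor of $(L,Z)$.
\EndWhile
\State \Return $\pb$ and the allocation given by \cref{lemma:allocation}.
\end{algorithmic}
\caption{Solving an Arctic auction with negative bids and a ratio cost}
\label{algorithm:main}
\end{algorithm}

\begin{lemma}
\label{lemma:allocation}
Given a rational equilibrium price vector, a rational equilibrium allocation can be found in strongly polynomial time.
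\end{lemma}
\begin{proof}
Let $f$ be $g$ or one bidder's part of $\Lambda$, and let $\widehat f(q_0,\qb)=f(\qb-q_0\one)$. Consider the directional derivative of $\widehat f$ at the given prices. Every wall compares two coordinates, so this derivative is linear on each set of directions whose $n+1$ coordinates are in a given order. It is therefore the Lov\'asz extension of its restriction to indicator vectors. As it is convex, that restriction is a submodular function on $[n]_0$, and the subdifferential of $\widehat f$ is its base polytope \citep{Lovasz1983}. We can evaluate this function at a set $S$ as in \cref{observation:cell}, breaking ties first by raising the prices in $S$.

An equilibrium allocation is a choice of one vector from each participant's base polytope such that the vectors sum to zero. One exists by \cref{lemma:minimisers}. It is a common point of two base polyhedra: the product of these polytopes, and the set of arrays whose entries for each index in $[n]_0$ sum to zero. Finding it is a polymatroid intersection problem, which is solvable in strongly polynomial time from evaluation oracles \citep[Chapter 47]{Schrijver2003}.
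\end{proof}

\begin{theorem}
\label{theorem:main}
Consider an Arctic auction with $n$ goods, $m$ rational positive or negative bids satisfying \cref{assumption:bids}, and a ratio cost given by $T$ rational thresholds and a supply oracle. Its least equilibrium price vector is rational. \Cref{algorithm:main} finds this vector and a rational equilibrium allocation with a number of arithmetic operations, comparisons and oracle calls polynomial in $n$, $m$ and $T$. All numbers computed have encoding length polynomial in that of the input and of the longest oracle answer.
\end{theorem}
\begin{proof}
The initial pair $(L,Z)$ is trivially consistent. Suppose that a round begins with a consistent pair whose anchor is not $\pb^*$. By \cref{lemma:zoom,lemma:anchor},
\[
\|\qb^*-\xb\|\leq\varepsilon\leq\frac{(K+n)\mu(L)}{M}=\frac{\mu(L)}5,
\]
and $\mu(L)>0$. Moving from $\xb$ to $\qb^*$ changes each difference of coordinates by at most $2\varepsilon$. So if $d_h(\xb)>2\varepsilon$, then $\xb$ and $\qb^*$ lie strictly on the same side of the wall of $h$. The new pair $(L',Z')$ is therefore consistent. Moreover,
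\[
\mu(L')\leq4\varepsilon<\mu(L).
\]
The quantity $\mu(L)$ always belongs to the set $\{0\}\cup\{d_h(\qb^*)\mid h\in\Hc\}$, and when it is zero the anchor is $\pb^*$, by \cref{lemma:anchor}. So the algorithm reaches $\pb^*$ within $K$ rounds.

Each anchor solves the linear system \eqref{eq:anchor}, whose coefficients are thresholds, sums of budgets and entries of one oracle answer. It is therefore rational, with an encoding length whose bound does not grow from round to round. The zoom step is strongly polynomial by \cref{lemma:zoom}. The logarithms $\xb$ and $\varepsilon$ are never computed: updating $L$ and $Z$ only requires comparing rational numbers with powers $\rho^t$, where $|t|\leq2W+2n$, and applying \cref{observation:cell}. \Cref{lemma:allocation} supplies the allocation.
\end{proof}

\section{Characterising the Bids and Costs}
\label{section:substitutes}

We now show that the inputs accepted by \cref{algorithm:main} are determined by substitutability between the goods and money. The conditions below compare only prices at which the relevant choice is unique.

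\begin{proposition}
\label{proposition:language}
Let $\sigb(\pb)$ be a division of a fixed budget among the indices $[n]_0$ that is constant on each cell of a finite set of thresholds. Its spending on the goods is that of a valid list of bids if and only if:
\begin{enumerate}[label=(\roman*)]
\item raising the price of one good never lowers the spending on another good or the money kept, and lowering all prices in proportion never lowers the spending on any good;
\item nothing is spent when all prices are sufficiently high.
\end{enumerate}
The list is unique, once bids with equal values are merged and bids with zero budget or zero value vector are deleted.
\end{proposition}
\begin{proof}
For a valid list, an increase of $p_i/p_j$ through a wall moves a non-negative amount from $i$ to $j$. This gives (i), and (ii) is clear.

Conversely, assume (i) and (ii). Regard a proportional fall in all prices as a rise in the price of money. The wall of $(i,j,c)$ can be crossed in one direction by raising the price of $i$, and in the other by raising the price of $j$. So (i) implies that only $\sigma_i$ and $\sigma_j$ change there, and that money moves from $i$ to $j$ as $p_i/p_j$ rises.

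In particular, $\sigma_0$ changes only at walls of the form $p_i=c$, so it is constant on each of the boxes that these walls cut out. A bid $(\beta;\rb)$ keeps its money exactly when $\rb<\pb$ in every coordinate, ties aside. By M\"obius inversion, there are unique budgets $\beta_{\rb}$, indexed by the lower corners $\rb$ of the boxes, such that
\[
\sigma_0(\pb)=\sum_{\rb<\pb}\beta_{\rb}.
\]
The same inversion, on any finer family of boxes, gives the uniqueness claim. By (ii), the $\beta_{\rb}$ sum to the whole budget.

Let $\bm d(\qb)\in\R^n$ be the given spending on the goods minus that of these bids. Then $\one\cdot\bm d=0$. The field $\bm d$ is piecewise constant and its jumps are normal to the walls. So it has zero curl in the sense of distributions, and is the gradient of a Lipschitz function. That function is constant along every line in direction $\one$. It is also constant on the region where all prices are high, which every such line reaches. Hence $\bm d=\bm0$.

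The direction in which money moves now gives the validity condition for $i$ and $j$ at prices on a single wall. At any other prices, slightly raising the prices of all indices other than $i$ and $j$ does not change the set of bids for which both are best, and so reduces the condition to this case.
\end{proof}

\begin{proposition}
\label{proposition:costs}
A cost $C$ is a ratio cost if and only if raising the price of one good never raises the supply of another good and never lowers the auctioneer's revenue.
\end{proposition}
\begin{proof}
For a ratio cost, supply is constant within a cell, and \cref{lemma:submodular}\ref{item:jump} applied to $g$ gives both properties at the walls.

Conversely, consider a facet between two regions on which $\psi$ is affine. Supply jumps by a vector $\ab$ normal to the facet when the facet is crossed in direction $\ab$, and revenue jumps by $\pb\cdot\ab$. If $a_i>0$, we can make this crossing by raising $p_i$. So all other entries of $\ab$ are non-positive, and $\pb\cdot\ab\geq0$ on the facet. If $a_j<0$, we can cross back by raising $p_j$. So all other entries are non-negative, and $\pb\cdot\ab\leq0$ on the facet. Hence either $\ab$ has a single non-zero entry, or it has one of each sign and $\pb\cdot\ab=0$ on the facet. In both cases the facet lies in the wall of a threshold.
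\end{proof}

The condition on revenue cannot be dropped from \cref{theorem:main} without losing rationality.

\begin{example}
\label{example:irrational}
The auctioneer can supply one unit in total, at marginal cost $0$ for good $1$ and $1$ for good $2$. The choice between the goods depends on the difference $p_2-p_1$, so this is not a ratio cost. With the bids $(1;\,10,0)$ and $(1;\,0,10)$, equilibrium requires $p_2=p_1+1$ and $1/p_1+1/p_2=1$. Thus $p_1=(1+\sqrt5)/2$.
\end{example}

\section{The Limits of Cost Removal}
\label{section:removal}

A \emph{costless extension} consists of finitely many varieties and finitely many synthetic Arctic bids for them, with positive budgets. Variety $j$ has fixed supply $s_j>0$, and one unit of it can be delivered as $\gamma_{ji}\geq0$ units of any one good $i$. A regular bid with values $\rb$ accordingly values variety $j$ at $\max_i\gamma_{ji}r_i$. In the reduction of \citet{BKL2026}, each variety delivers a single good and each synthetic bid wants a single variety.

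Put $\ell_j(\pb)\coloneqq\max_i\gamma_{ji}p_i$. In this section, $b$ indexes the synthetic bids. Define
\[
H(\pb,\alb)\coloneqq\sum_js_j\max\Big\{\ell_j(\pb),\,\max_br^b_j\alpha_b\Big\}-\sum_b\beta^b\log\alpha_b,
\qquad
G(\pb)\coloneqq\min_{\bm0<\alb\leq\one}H(\pb,\alb).
\]
Here $1/\alpha_b$ is the best ratio of value to price available to bid $b$, and the term in braces is the price of variety $j$. Minimising the function $\Phi$ of the costless auction over the prices of the varieties amounts to minimising $G(\pb)+\Lambda(\log\pb)$, where $\Lambda$ comes from the regular bids. So the extension acts on the regular bidders like an auctioneer with profit function $G$, up to a constant.

We call a cost \emph{removable} if there are costless extensions whose functions $G_t$, after subtracting constants, converge pointwise to its profit function $\psi$. No bound is placed on their size.

\begin{theorem}
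\label{theorem:removal}
A piecewise-linear cost as in \cref{section:model} is removable if and only if its profit function is a pointwise limit of finite sums
\begin{equation}
\label{eq:buyback}
\sum_js_j\max\Big\{0,\ \max_{i\in[n]}\gamma_{ji}p_i-c_j\Big\},\qquad s_j>0,\quad\gamma_{ji},c_j\geq0 .
\end{equation}
In that case it is removable using buyback bids alone.
\end{theorem}
\begin{proof}
Given \eqref{eq:buyback}, give each variety with $c_j>0$ a buyback bid with budget $c_js_j$ and value $c_j$ for that variety only. Then $G(\pb)=\sum_js_j\max\{\ell_j(\pb),c_j\}$, which differs from \eqref{eq:buyback} by a constant.

Conversely, suppose that the cost is removable by extensions indexed by $t$. We drop this index from all symbols but $G_t$, $E_t$ and $A_t$. The function $H$ is submodular in $(\pb,\alb)$ and strictly convex in $\alb$. So its minimiser $\alb(\pb)$ is unique and non-decreasing in $\pb$ \citep{Topkis1978}.

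We first show that the synthetic bids barely respond to prices. Fix $0<a<\lambda$ and $\eta>0$, and put $\alb^-\coloneqq\alb(a\one)$ and $\alb^+\coloneqq\alb(\lambda\one)$. We claim that
\begin{equation}
\label{eq:frozen}
E_t\coloneqq\sum_b\beta^b\max\{0,\ \log(\alpha^+_b/\alpha^-_b)-\eta\}\longrightarrow0 .
\end{equation}
Divide $[a,\lambda]$ into $J$ intervals on which $z\mapsto\psi(z\one)$ is affine. For such an interval $[z,z']$, let $\tau_b\coloneqq\alpha_b(z'\one)/\alpha_b(z\one)\geq1$. Evaluating $H$ at the midpoint of the two optimal solutions gives
\[
\sum_b\beta^b\log\frac{(1+\tau_b)^2}{4\tau_b}\leq G_t(z\one)+G_t(z'\one)-2G_t\Big(\frac{z+z'}2\one\Big)\longrightarrow0 .
\]
For $\tau\geq1$, the quantity $\max\{0,\log\tau-\eta/J\}$ is at most a constant multiple of $\log\frac{(1+\tau)^2}{4\tau}$, with a constant depending only on $\eta/J$. Summing over the $J$ intervals proves \eqref{eq:frozen}.

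Now let
\[
c_j\coloneqq\max\Big\{\ell_j(a\one),\,\max_br^b_j\alpha^-_b\Big\},\qquad A_t(\pb)\coloneqq\sum_js_j\max\{0,\ \ell_j(\pb)-c_j\}.
\]
The function $A_t$ has the form \eqref{eq:buyback} and does not depend on $\lambda$ or $\eta$. Fix $\pb\geq a\one$, and take $\lambda$ so large that $e^\eta\pb\leq\lambda\one$. On the one hand,
\[
G_t(\pb)\leq H(\pb,\alb^-)=G_t(a\one)+A_t(\pb).
\]
On the other hand, put $\alb'\coloneqq\alb(e^\eta\pb)\wedge e^\eta\alb^-$. Since $\alb(e^\eta\pb)\leq\alb^+$, we have $H(e^\eta\pb,\alb')\leq G_t(e^\eta\pb)+E_t$. Since $\alb'\leq e^\eta\alb^-$, we also have $H(e^\eta\pb,\alb')\geq H(e^\eta a\one,\alb')+e^\eta A_t(\pb)$. Together these give
\[
G_t(\pb)-G_t(a\one)\leq A_t(\pb)\leq e^{-\eta}\big(G_t(e^\eta\pb)-G_t(e^\eta a\one)+E_t\big).
\]
Letting $t\to\infty$ and then $\eta\to0$ shows that $A_t(\pb)\to\psi(\pb)-\psi(a\one)$ for every $\pb\geq a\one$.

Finally, $\psi(a\one)\to0$ as $a\to0$. A diagonal argument gives sums of the form \eqref{eq:buyback} that converge to $\psi$ at all rational prices, and hence, by convexity, at all prices.
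\end{proof}

\begin{example}
\label{example:cap}
The auctioneer offers, at no cost, at most one unit of each of three goods and at most two units in total. This is a ratio cost by \cref{example:costs}, so \cref{theorem:main} applies. The profit $\psi(\pb)$ is the sum of the two highest prices.

For a function of prices, write $f_S$ for its value at $\one+\eb^S$. Each term of \eqref{eq:buyback} satisfies $f_S=\max_{i\in S}f_{\{i\}}\geq f_\emptyset$ for non-empty $S$. For such a term,
\[
f_{\{1\}}+f_{\{2\}}+f_{\{3\}}+f_{\{1,2,3\}}-f_{\{1,2\}}-f_{\{1,3\}}-f_{\{2,3\}}-f_\emptyset=\min_if_{\{i\}}-f_\emptyset\geq0 .
\]
The left side is therefore non-negative for all sums and limits of such terms. For $\psi$ it equals $9+4-12-2=-1$. So this cost is not removable.
\end{example}

\end{document}
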